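# A tight lower bound for the deterministic computation of second-order points in thirty or more variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large scale unconstrained optimization; Negative curvature direction; Curvilinear search; Evaluation complexity; Finite differences

## Abstract

Curvilinear quasi-Newton methods try to exploit negative curvature without paying for the Hessian. We show that, in the worst case, no deterministic method can obtain a second-order guarantee more cheaply than by finite differences, up to a constant factor. Let $f$ be a function of $n\ge30$ variables with $L$-Lipschitz gradient, $\rho$-Lipschitz Hessian and initial gap at most $\Delta$. Put $\mathcal N=\Delta\rho^{1/2}\epsilon^{-3/2}$, and assume that $\mathcal N$ and $L/\sqrt{\rho\epsilon}$ exceed a large absolute constant. We prove that the deterministic cost of finding a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\sqrt{\rho\epsilon}\,I$ is $\Theta(n\mathcal N)$ gradient evaluations, or $\Theta(n^2\mathcal N)$ function evaluations. The lower bound allows unlimited storage, exact derivatives of any order at unit cost per number, and exact global searches along plane curves at constant cost.

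## 1. Introduction

This paper concerns the unconstrained problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f$ is bounded below and has a $\rho$-Lipschitz Hessian. A small gradient does not exclude a saddle point, so one commonly asks for a point with

$$\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I.\tag{1.2}$$

McCormick [16] and Moré and Sorensen [17] obtained convergence to second-order points by searching along a plane curve built from a descent direction and a direction of negative curvature. For large problems, the matrix factorization that supplies the second direction was later replaced by Lanczos and conjugate gradient processes [15,10]. Apostolopoulou, Sotiropoulos and Botsaris [3] removed the inner iteration as well. They take the direction from a closed formula for an eigenvector of a minimal-memory BFGS matrix. Their method is deterministic, and each iteration needs one gradient and a search that uses only function values. Their convergence theorem, however, concerns the curvature of the BFGS matrix. It leaves open whether some method of this kind can guarantee (1.2) for the true Hessian and still save evaluations.

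Let $\Delta$ bound the initial gap and let $\mathcal N=\Delta\rho^{1/2}\epsilon^{-3/2}$. Cubic regularization reaches (1.2) with $O(\mathcal N)$ Hessians [19]. Its finite-difference versions, analyzed by Cartis, Gould and Toint [7], spend $O(n)$ gradients or $O(n^2)$ function values on each Hessian. When only a small gradient is required, this is wasteful. Doikov and Grapiglia [9] need $O(n^{1/2}\mathcal N+n)$ gradients, and Adil et al. [1] need $\tilde O(n^{1/3}\mathcal N+n)$. The second-order guarantee in [9] has a curvature tolerance larger than that of (1.2) by a factor of order $\sqrt n$. Randomized methods reach (1.2) itself with only logarithmic dependence on $n$ [2,14].

The lower bounds of Carmon et al. [6], Zhou [22] and Zhang et al. [21] determine the dependence on $\epsilon$ for first-order points when the dimension may be taken as large as necessary. The preprint [11] shows that the exponent of steepest descent is already optimal in fixed dimension. Arjevani et al. [4] use chains of saddle points to bound the complexity of second-order points, and Guan and So [12] prove deterministic hardness results without Hessian continuity. It is also folklore that a single saddle point can be hidden from about $n$ deterministic gradient evaluations. To our knowledge, no earlier lower bound contains the product $n\mathcal N$.

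We prove that this product is the true complexity. If $n\ge30$, and if $\mathcal N$ and the ratio of the gradient Lipschitz constant to $\sqrt{\rho\epsilon}$ exceed an absolute constant, then every deterministic method must in the worst case read

$$\Omega\big(n^2\,\Delta\,\rho^{1/2}\epsilon^{-3/2}\big)\tag{1.3}$$

numbers before it meets a point satisfying (1.2). This is of the order of one complete Hessian for each step of cubic regularization. It does not matter which derivatives are read, and an exact curvilinear search is worth only a constant number of them. Finite differences attain the bound. Thus, in the worst case, no secant update and no reuse of old Hessians gains more than a constant factor.

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [18]. It borrows the idea of a chain from [6,4] and that of a hidden path from [20,13]. The difficulty is that the number of queries far exceeds the dimension, so a new direction cannot be made orthogonal to all earlier queries. We therefore reuse one block of variables for about $\mathcal N$ saddle points, each of which hides a whole symmetric matrix. A nested system of small wells in two other blocks decides which saddle point is active. Queries made before a saddle point becomes active reveal nothing about it.

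Section 2 describes the model. In Section 3 we construct the hard functions, and in Section 4 we locate their second-order points. Section 5 proves the lower bound. Section 6 gives the matching algorithm and some consequences, and Section 7 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\|\nabla^pF(x)\|$ for the largest absolute $p$th directional derivative along a unit vector, which equals the operator norm of the symmetric form $\nabla^pF(x)$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. Their values may change between occurrences. The symbol $\tilde O$ hides logarithmic factors.

## 2. Preliminaries

The starting point is the origin. We work under two assumptions.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is infinitely differentiable, $\|\nabla^2f\|\le L$ and $\|\nabla^3f\|\le\rho$ everywhere, and $f(0)-\inf f\le\Delta$.

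**Assumption 2.2.** The parameters satisfy $n\ge30$, $L\ge C_0\sqrt{\rho\epsilon}$ and $\mathcal N\ge C_0$, where $C_0$ is the absolute constant fixed in the proof of Theorem 5.3.

Some condition on $L$ is needed, since the curvature requirement in (1.2) is void when $L\le\sqrt{\rho\epsilon}$.

**Definition 2.3.** A *query* is one of the following.

- A *probe* at a point $x$ returns a prescribed finite linear combination of $f(x)$ and partial derivatives of $f$ at $x$, of any orders. It costs $1$ and *examines* $x$.
- A *search* on an affine subspace $\Pi$ of dimension $k\le n/15$ returns the whole function $f|_\Pi$. It costs $(k+1)^2$ and *examines* every point of $\Pi$.

A *deterministic method* chooses each query as an arbitrary function of the parameters and the previous answers. Storage and computation are free. The method must examine the point that it returns, which adds at most one to its cost.

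A gradient or a Hessian–vector product therefore costs $n$. A complete search along a plane curve costs at most $9$, whether it is an Armijo search, a Wolfe search or an exact global minimization.

**Definition 2.4.** A point $x$ is *$\kappa$-stable* for $F$ if $\|\nabla F(x)\|\le\kappa$ and $\nabla^2F(x)\succeq-\kappa I$.

A $\kappa$-stable point remains $\kappa$-stable when some of the variables are frozen.

## 3. Construction and properties of the hard functions

Put $d=\lfloor n/3\rfloor\ge10$ and $m=n-2d\ge n/3$, and write

$$x=(z,u,v)\in\mathbb R^m\times\mathbb R^d\times\mathbb R^d.$$

We call $u$ and $v$ the two *blocks*.

Fix a $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, satisfies $0<\theta'\le2$ on $(0,1)$, and has $\theta(t)=t$ on $[1/16,15/16]$. Define

$$\phi(t)=\theta(4-t),\qquad \chi(t)=10\int_0^t\theta(s-1)\,ds,\qquad \psi(w)=1+\int_1^{\|w\|}\theta(2s-1)\,ds .$$

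The function $\chi$ is convex, vanishes for $t\le1$, and has slope $10$ for $t\ge2$. The function $\psi$ is smooth, positive and $1$-Lipschitz, and equals $\|w\|$ for $\|w\|\ge1$. All our functions are bounded perturbations of

$$\Psi(x)=\chi(\|z\|^2)+\psi(u)+\psi(v).$$

### 3.1. Gates and modules

A *module* is a pair of smooth functions $(\Phi,S)$, defined recursively below. Here $\Phi$ is an objective function, and $S\in[0,1]$ signals that its minimization has been completed.

A module of level $0$ is called a *gate*. It is determined by a symmetric $m\times m$ matrix $Q$ with $\|Q\|=\lambda_{\max}(Q)=1$, through

$$h(z)=\phi(\|z\|^2)\,z^TQz-\chi(\|z\|^2),\qquad \Phi=-h(z)+\psi(u)+\psi(v),\qquad S=\theta(8h(z)-1).\tag{3.1}$$

Next we fix the scales. Let $N=2^q$ with an integer $q\ge300$. Starting from $q$, apply $t\mapsto\lfloor3t/4\rfloor$ until the value is below $400$. List the values in increasing order as $q_1<\dots<q_K=q$, so that $300\le q_1<400$. Set $N_0=a_0=R_0=1$ and $D_0=4$, and for $i\ge1$ set

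$$N_i=2^{q_i},\quad a_i=N_i^{11/20},\quad b_i=N_i^{14/20},\quad R_i=4b_i,\quad D_i=\frac{N_i}{N_{i-1}}\,(D_{i-1}+11b_i).$$

Then

$$24a_i\le b_i,\qquad R_{i-1}<a_i,\qquad cN_i^{3/4}\le N_{i-1}\le N_i/2 .\tag{3.2}$$

For $i\ge2$ the second inequality follows from $a_i/b_{i-1}\ge N_i^{1/40}$. For $i=1$ the third holds because $N_1<2^{400}$. Since

$$\frac{D_i}{N_i}-\frac{D_{i-1}}{N_{i-1}}=\frac{11b_i}{N_{i-1}}\le CN_i^{-1/20}$$

and the right side is summable, we have

$$D_i\le CN_i.\tag{3.3}$$

Fix a level $i\ge1$ and write $a=a_i$, $b=b_i$, $M=N_i/N_{i-1}$ and $E=D_{i-1}+10b$. The integer $M$ is even. Define

$$\begin{aligned}
Y(r)&=\theta(3-r/a),\\
W(r)&=-4\int_r^\infty\theta(s/a-1)\,\theta(4a-s)\,ds,\\
P(r)&=-2\int_r^\infty\theta(s/a-1)\,\theta(3-s/b)\,ds .
\end{aligned}$$

The function $Y$ falls from $1$ to $0$ on $[2a,3a]$. The functions $W$ and $P$ are nondecreasing and are constant on $[0,a]$. Moreover,

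- $-12a\le W\le0$, $\;W'=4$ on $[2a,4a-1]$, and $W=0$ on $[4a,\infty)$;
- $-6b\le P\le0$, $\;P'=2$ on $[2a,2b]$, and $P=0$ on $[3b,\infty)$.

A module of level $i$ is determined by $M$ modules $(\Phi_l,S_l)$, $0\le l<M$, of level $i-1$, called its *children*, and by *keys* $\xi_1,\dots,\xi_M\in\mathbb R^d$. With $\xi_0=0$, we require

$$\|\xi_l\|\le b,\qquad \|\xi_l-\xi_j\|\ge10a\quad(0\le j<l\le M).\tag{3.4}$$

The *block of* $l$ is $u$ for even $l$ and $v$ for odd $l$. Put

$$\begin{aligned}
\tau_l(x)&=(z,\,u-\xi_l,\,v),& r_l(x)&=\|u-\xi_l\|&&(l\text{ even}),\\
\tau_l(x)&=(z,\,v-\xi_l,\,u),& r_l(x)&=\|v-\xi_l\|&&(l\text{ odd}),
\end{aligned}$$

and write $Y_l,W_l,P_l$ for $Y(r_l),W(r_l),P(r_l)$. Define

$$T_l=\Phi_l\circ\tau_l+(S_l\circ\tau_l)\,P_{l+1}-lE\quad(0\le l<M),\qquad T_M=\Psi\circ\tau_M-ME,\tag{3.5}$$

and finally

$$H_0=T_0,\qquad H_l=(1-Y_l)H_{l-1}+Y_lT_l+W_l,\qquad \Phi=H_M,\qquad S=Y_M.\tag{3.6}$$

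A module of level $i$ contains $N_i$ gates.

Informally, child $l$ is active while one block is near $\xi_l$. When this child has been completed, the term $P_{l+1}$ draws the other block to $\xi_{l+1}$, which activates the next child.

For $l\ge1$ we call $\{r_l\le4a\}$ the *well* $l$, and $\{4a-1\le r_l\le4a\}$ its *edge*. By (3.4), wells of equal parity are disjoint, so a point lies in at most two wells. If their indices are $j<l$, then near that point

$$\Phi=(1-Y_l)\big[(1-Y_j)T_0+Y_jT_j+W_j\big]+Y_lT_l+W_l .\tag{3.7}$$

With fewer wells, the corresponding $Y$ and $W$ are replaced by zero. The same formula holds for each $H_{l'}$, using only the wells of index at most $l'$.

### 3.2. Size and smoothness

**Lemma 3.1.** *Every module of level $i$ has the following properties.*

(a) *$S$ does not depend on $v$, and all its derivatives vanish wherever $S\in\{0,1\}$.*

(b) *$-D_i\le\Phi-\Psi\le4$. If $i\ge1$, then $T_l\le H_{l-1}$ for $1\le l\le M$.*

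(c) *If $\|u\|>R_i$, then $\nabla_u\Phi=\nabla\psi(u)$ and $\nabla_uS=0$. If $\|v\|>R_i$ or $S=1$, then $\nabla_v\Phi=\nabla\psi(v)$.*

**Proof.** Part (a) follows from the choice of $\theta$ and the parity of $M$. Parts (b) and (c) are immediate for gates, and we proceed by induction.

Since $|\Psi\circ\tau_l-\Psi|\le b$,

$$-lE-D_{i-1}-7b\le T_l-\Psi\le-lE+b+4.\tag{3.8}$$

The wells contribute at least $-24a\ge-b$ to (3.7). Therefore

$$H_{l-1}-\Psi\ge-(l-1)E-D_{i-1}-8b=-lE+2b\ge T_l-\Psi .$$

In particular $\Phi\ge T_M+W_M\ge\Psi-ME-2b\ge\Psi-D_i$. Also $T_l-\Psi\le4$ for every $l$, by (3.8) when $l\ge1$ and by induction when $l=0$. As $W\le0$, this proves (b).

Call a block $w\in\{u,v\}$ *remote* if its distance from each of $\xi_0,\dots,\xi_M$ exceeds $R_{i-1}$. For a remote block, the induction hypothesis gives

$$\nabla_wT_l=\begin{cases}\nabla\psi(w-\xi_l),&\text{if $w$ is the block of }l,\\ \nabla\psi(w)+(S_l\circ\tau_l)\nabla_wP_{l+1},&\text{otherwise},\end{cases}\tag{3.9}$$

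where the last term is absent for $l=M$. In particular $\|\nabla_wT_l\|\le3$.

Let $\|w\|>R_i$. Then $w$ is remote, and $Y_l,W_l,P_l$ vanish near $x$ for every $l\ge1$ whose block is $w$. Hence the weights and wells in (3.7) are locally independent of $w$, and every $T_l$ that occurs there has $w$-gradient $\nabla\psi(w)$. If $w=u$, then also $S=0$ near $x$. Finally, if $S=1$, then $\Phi=T_M+W_M$ for all values of $v$. This proves (c). □

The next lemma shows that the smoothness constants depend neither on $n$ nor on the number of gates.

**Lemma 3.2.** *For every $p\ge2$, every module satisfies $\|\nabla^p\Phi\|\le C_p$ on $\mathbb R^n$.*

**Proof.** The term $\chi(\|z\|^2)$ is common to all the $T_l$, passes unchanged through (3.6), and has bounded derivatives of every order $p\ge2$. We remove it from all objective functions, including $\Psi$, during this proof.

For a radial function $G(r)$, with $r=\|w-\xi\|$, restriction to a line gives the dimension-free estimate

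$$\|\nabla^pG(r)\|\le C_p\sum_{j=1}^p|G^{(j)}(r)|\,r^{j-p}.$$

In (3.1), the functions $S$ and $\phi(\|z\|^2)z^TQz$ vanish for $\|z\|\ge2$. Thus $\Psi$ and both functions of a gate have $p$th derivatives bounded by a constant $A_p$, for each $p\ge1$. At level $i\ge1$ we obtain

$$\|\nabla^pY_l\|\le C_pa^{-p},\qquad \|\nabla^pP_l\|\le C_pa^{1-p}\qquad(p\ge1).$$

Likewise $\|\nabla^pW_l\|\le C_pa^{1-p}$ off the edge of the well. On the edge, $\|\nabla^pW_l\|\le\omega_p$ for a constant $\omega_p$.

The signals of the children satisfy $\|\nabla^pS_l\|\le C_pa_{i-1}^{-p}$, and $a_{i-1}\ge cN_i^{33/80}$ by (3.2). So the product $(S_l\circ\tau_l)P_{l+1}$ has gradient of norm at most $C(b/a_{i-1}+1)\le CN_i^{9/20}$. For $p\ge2$, its $p$th derivative has norm at most

$$C_p\big(b\,a_{i-1}^{-2}+a_{i-1}^{-1}\big)\le C_pN_i^{-1/10}.\tag{3.10}$$

Now apply the Leibniz rule to (3.7). The weights of $T_0,T_j,T_l$ are nonnegative, sum to one, and have $p$th derivatives bounded by $C_pa^{-p}$. Because the weights sum to one, we may replace each $T$ by $T-\Psi$ in the terms where all derivatives fall on the weights. By (3.3) and (3.8), $|T-\Psi|\le CN_i$.

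For $p=1$, the bound on $\|\nabla\Phi\|$ therefore increases by at most $CN_i^{9/20}$ from level $i-1$ to level $i$, since $N_i/a=N_i^{9/20}$. Summing over the levels gives

$$\|\nabla\Phi\|\le CN_i^{9/20},\qquad \|\nabla T_l\|\le CN_i^{9/20}.$$

Let $p\ge2$, and suppose that the lemma holds for the orders $2,\dots,p-1$. The Leibniz terms in which some factor $Y$ is differentiated have total norm at most

$$C_p\big(N_ia^{-p}+N_i^{9/20}a^{1-p}+a^{-1}\big)\le C_pN_i^{-1/10}.$$

Together with (3.10), this yields

$$\|\nabla^p\Phi(x)\|\le\max\Big\{A_p,\ \max_{l<M}\|\nabla^p\Phi_l(\tau_lx)\|\Big\}+\omega_p\,e(x)+C_pN_i^{-1/10},\tag{3.11}$$

where $e(x)$ is the number of edges of the present module that contain $x$.

It remains to show that the edge terms do not accumulate over the levels. Let $\nu_i(x)\in\{0,1,2\}$ be the number of blocks of $x$ with norm at most $R_i$. A block that places $x$ on an edge is remote and has norm at most $R_i$. A block of norm greater than $R_i$ is remote too. No remote block is counted in $\nu_{i-1}(\tau_lx)$. Hence

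$$\nu_{i-1}(\tau_lx)+e(x)\le\nu_i(x)\quad\text{for every }l.$$

Induction on $i$ in (3.11) now gives

$$\|\nabla^p\Phi(x)\|\le A_p+\omega_p\nu_i(x)+C_p\sum_{j=1}^iN_j^{-1/10},$$

which is bounded by a constant depending only on $p$. □

## 4. Location of the second-order points

We show that a module has no stable point where its signal is zero.

### 4.1. The case of a gate

The function $h$ is a truncated form of a familiar one, whose local maximizers lie along leading eigenvectors (compare [5]). We need a quantitative statement.

**Lemma 4.1.** *There is an absolute constant $\kappa\in(0,1/8]$ such that, for every gate and every $\lambda\in[0,6b_1]$, each $\kappa$-stable point $z$ of $-h-\lambda S$ satisfies $S=1$.*

**Proof.** The function equals $-G(h)$, where $G(t)=t+\lambda\theta(8t-1)$. We have $G'\ge1$ and $|G''|\le\Lambda$, with $\Lambda$ absolute because $b_1<2^{280}$. At a $\kappa$-stable point,

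$$\|\nabla h\|\le\kappa,\qquad \nabla^2h\preceq(\kappa+\Lambda\kappa^2)I.\tag{4.1}$$

Choose $\kappa\le1/8$ with $\kappa+(\Lambda+80)\kappa^2<1$, and put $t=\|z\|^2$.

If $t\ge2$, the bound $|\phi+t\phi'|\le9$ gives

$$z^T\nabla h=2\big(\phi(t)+t\phi'(t)\big)z^TQz-20t\le-2t,$$

contrary to (4.1). Hence $t<2$, and $\nabla h=2(Q-\mu I)z$ with $\mu=\chi'(t)$. For a unit vector $e$ with $Qe=e$,

$$e^T\nabla h=2(1-\mu)\,e^Tz,\qquad e^T\nabla^2h\,e=2(1-\mu)-4\chi''(t)(e^Tz)^2.$$

If $\mu\le1/2$, the first identity gives $|e^Tz|\le\kappa$. Since $\chi''\le20$, the second then gives $e^T\nabla^2h\,e\ge1-80\kappa^2$, again contrary to (4.1).

Thus $\mu>1/2$. By convexity $\chi(t)\le\mu(t-1)$, and so

$$h(z)=\mu t+\tfrac12z^T\nabla h-\chi(t)\ge\mu-\kappa\ge\tfrac14 .$$

This means that $S=1$. □

From now on, *stable* means $\kappa$-stable with this $\kappa$.

### 4.2. The general case

Critical points arise where the attraction of a well balances the other terms. The edges were made narrow so that these points have strongly negative curvature.

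**Lemma 4.2.** *Let $r=\|w-\xi\|$, and suppose that at some point $3a\le r\le4a$, $\frac12\le\|\nabla U\|\le3$ and $\|\nabla^2U\|\le1$. Then that point is not stable for $U(w)+W(r)$.*

**Proof.** In this range $W'(r)=4\theta(4a-r)$. If $W'\le1/4$ or $W'\ge7/2$, the gradient has norm at least $1/4$. Otherwise $\theta(4a-r)\in(1/16,7/8)$ and $W''(r)=-4$. The second derivative in the direction $(w-\xi)/r$ is then at most $-3$. □

**Theorem 4.3.** *Let $(\Phi,S)$ be a module and let $\lambda\ge0$, with $\lambda\le6b_1$ if the module is a gate.*

(i) *If $0<S(x)<1$, then $(z,u)$ is not stable for $\Phi-\lambda S$ with $v$ frozen.*

(ii) *If $S(x)=0$, then $x$ is not stable for $\Phi$.*

**Proof.** For gates, both statements follow from Lemma 4.1. Let $i\ge1$, and assume them for the children.

Let $l$ be the largest index in $\{1,\dots,M\}$ with $r_l(x)<3a$, and let $l=0$ if there is none. For $j>l$, the function $Y_j$ vanishes at $x$ with all its derivatives. Hence $\Phi$ has the same derivatives at $x$ as

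$$H_l+\sum_{j>l}W_j.\tag{4.2}$$

*Case 1: $l\ge1$ and $a\le r_l<3a$.* Let $w$ be the block of $l$, and let $\partial$ denote differentiation in $w$ along $(w-\xi_l)/r_l$. The block $w$ is remote, and $x$ lies in no other well of the same parity. By (3.7) and (3.9), $\partial T_l=1$ and $|\partial H_{l-1}|\le3$. Lemma 3.1(b) gives $Y'(r_l)(T_l-H_{l-1})\ge0$. Therefore

$$\partial\Phi\ge-3(1-Y_l)+Y_l+W'(r_l)\ge1,$$

because $Y_l=1$ if $r_l\le2a$, and $W'(r_l)=4$ otherwise. So $x$ is not stable.

If $0<S(x)<1$, we are in this case with $l=M$ and $w=u$. Since $\partial S\le0$, statement (i) follows.

For (ii), suppose that $x$ is stable and $S(x)=0$. Then $l<M$, and by Case 1 either $l=0$ or $r_l<a$. Thus $H_l-T_l$ is constant near $x$. Exchanging the names of the blocks if necessary, we take $l$ to be even. Call a block *captured* if $x$ lies in a well $j>l$ with that block. Then $3a\le r_j\le4a$, so a captured block is remote and has norm at least $6a$.

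*Case 2: $u$ is captured.* By (3.4), this forces $l=0$. By (3.9), as a function of $u$ alone, (4.2) equals $\psi(u)+W_j$ plus a constant near $x$. This contradicts Lemma 4.2.

*Case 3: $u$ is not captured.* With $v$ frozen, (4.2) locally equals $(\Phi_l-\lambda'S_l)\circ\tau_l$ plus a constant, where $\lambda'=-P_{l+1}(x)\in[0,6b]$. Statement (i) for the child shows that $s=S_l(\tau_lx)$ is $0$ or $1$.

If $s=0$ and $v$ is not captured, then by Lemma 3.1(a) the functions $\Phi$ and $\Phi_l\circ\tau_l$ have the same gradient and Hessian at $x$. This contradicts (ii) for the child.

Otherwise $s=1$ or $v$ is remote. By Lemma 3.1(c), as a function of $v$ alone, $T_l$ locally equals

$$U(v)=\psi(v)+sP(\|v-\xi_{l+1}\|)$$

plus a constant. We claim that $\frac12\le\|\nabla U\|\le3$ at $v$. The upper bound is clear. If $s=0$, then $v$ is captured and $\|\nabla U\|=1$.

Let $s=1$, and put $r=r_{l+1}\ge3a$ and $e=(v-\xi_{l+1})/r$. For $r\le2b$ we have $e^T\nabla U\ge2-1$. For $r\ge2b$ we have $\|v\|\ge b$ and

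$$2r\,e^Tv=r^2+\|v\|^2-\|\xi_{l+1}\|^2\ge\tfrac34r^2+\|v\|^2\ge r\|v\|,$$

so $e^T\nabla U\ge e^Tv/\|v\|\ge\frac12$. This proves the claim.

If $v$ is not captured, the claim contradicts stability. If $v$ is captured, then $\|\nabla^2U\|\le1/(6a)+4/a\le1$, and Lemma 4.2 gives the contradiction. □

## 5. The lower bound

Consider a module $(\Phi,S)$ of level $K$. It has $N$ gates. Order its parameters recursively by listing, within each module,

$$\text{child }0,\ \ \xi_1,\ \ \text{child }1,\ \ \xi_2,\ \ \dots,\ \ \text{child }M-1,\ \ \xi_M .$$

Let $Q_1,\dots,Q_N$ be the matrices of the gates in this order.

In the evaluation of $\Phi(x)$, each submodule is evaluated at a point $\tau(x)$, where $\tau$ is a composition of maps $\tau_l$. This affine isometry leaves $z$ unchanged and depends only on keys that precede the submodule. We say that $x$ *misses* a key of the submodule if $\tau(x)$ lies outside the corresponding well. A key is *pending at $j$* if it comes after $Q_j$ and is one of the keys $\xi_1,\dots,\xi_M$ of a submodule that contains gate $j$. The whole module counts as a submodule.

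**Lemma 5.1.** *For each $j$ there are smooth functions $F_j$ and $\pi_j$, determined by the parameters that precede $Q_j$, with the following property. If $\bar x=(\bar z,\bar u,\bar v)$ misses all keys pending at $j$ and $\bar z^TQ_j\bar z=0$, then on a neighborhood of $\bar x$*

$$S=0,\qquad \Phi(x)=F_j(x)-\pi_j(x)\,z^TQ_jz.\tag{5.1}$$

**Proof.** We prove the statement for each submodule containing gate $j$, in its own coordinates, by induction on the level.

For the gate itself, $h(\bar z)\le0$, so $S=0$ nearby. We take $F_j=\Psi$ and $\pi_j=\phi(\|z\|^2)$.

Now let gate $j$ lie in child $l$. The keys $\xi_{l+1},\dots,\xi_M$ are pending and their wells are closed. Hence $\Phi=H_l$ and $S=0$ near $\bar x$. By induction, $S_l\circ\tau_l=0$ there, so $T_l=\Phi_l\circ\tau_l-lE$ has the form (5.1). This settles the case $l=0$. For $l\ge1$, the functions $H_{l-1},Y_l,W_l$ and the map $\tau_l$ involve only the children before $l$ and the keys up to $\xi_l$. So (3.6) shows that $H_l$ has the form (5.1) as well. □

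**Lemma 5.2.** *For every deterministic method there is a module of level $K$ with the following property. When the method is applied to $\Phi$, every point that it examines within total cost $Nn^2/60$ satisfies $S=0$.*

**Proof.** We choose the parameters in order, in $N$ stages. At the start of stage $j$, all parameters before $Q_j$ are fixed, so $F_j$ and $\pi_j$ are known.

*Answering the queries.* During stage $j$ we answer as if the objective were $F_j$. The stage ends when the method stops, or when the next query would raise the cost of the stage above $n^2/36$. In the latter case that query is passed to the next stage. Once the method has stopped, all further stages are empty.

A single query costs at most $(n/15+1)^2\le n^2/100$. A stage that ends in the second way therefore costs more than $n^2/36-n^2/100>n^2/60$. So the $N$ stages cover all queries made within total cost $Nn^2/60$.

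*Choosing the matrix.* At the end of stage $j$ we impose homogeneous linear conditions on a symmetric matrix $Q$, using the queries of this stage only.

- For a probe at $\bar x$, we require that $\bar z^TQ\bar z=0$ and that the probe vanish on the function $\pi_j(x)z^TQz$. These are two conditions.
- For a search on a subspace $\Pi$ of dimension $k$, we require that $z^TQz$ vanish on $\Pi$. These are $(k+1)(k+2)/2$ conditions.

Each query contributes at most twice its cost. The number of conditions is thus at most $n^2/18<m(m+1)/2$, and there is a nonzero solution. A suitable real multiple $Q_j$ of it satisfies $\|Q_j\|=\lambda_{\max}(Q_j)=1$.

*Choosing the keys.* Next we choose, in order, the keys between $Q_j$ and $Q_{j+1}$, or all remaining keys if $j=N$.

For each level $i$, fix a maximal set $\mathcal C_i$ in the ball of radius $b=b_i$ in $\mathbb R^d$ that contains $0$ and has mutual distances at least $10a$, where $a=a_i$. The balls of radius $10a$ about its points cover that ball, so

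$$|\mathcal C_i|\ge\big(b/(10a)\big)^d.$$

Consider a key of a submodule of level $i$. It is pending at no more than $N_i$ stages, all of which are now complete. They contain at most $N_in^2/36$ queries. Apply the already determined map $\tau$ of the submodule to the set examined by one such query, and project onto the block of the key. The result is an affine subspace $A\subset\mathbb R^d$ of dimension at most $d/5$, since $5k\le\lfloor n/3\rfloor$. All the examined points miss the key if its distance from $A$ exceeds $4a$.

Take the points of $\mathcal C_i$ within distance $4a$ of $A$. By Pythagoras' theorem, their projections onto $A$ are at least $6a$ apart, and these projections lie in a ball of radius $b$ in $A$. A comparison of volumes bounds their number by

$$\big(1+b/(3a)\big)^{d/5}\le(b/a)^{d/5}.$$

We also exclude $0$ and the earlier keys of the submodule, which are at most $N_i$ points. Altogether at most $N_in^2(b/a)^{d/5}$ points are excluded. Since $b/a=N_i^{3/20}$, $N_i\ge2^{300}$, $n\le3d+2$ and $d\ge10$,

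$$\frac{|\mathcal C_i|}{N_in^2(b/a)^{d/5}}\ge\frac{N_i^{3d/25-1}}{10^dn^2}\ge\frac{2^{32d-300}}{(3d+2)^2}>1 .$$

So an admissible key exists in $\mathcal C_i$, and (3.4) holds.

*Consistency.* In the completed module, each point examined in stage $j$ misses all keys pending at $j$ and satisfies $z^TQ_jz=0$. Lemma 5.1 and the conditions on $Q_j$ show that all our answers are the true answers for $\Phi$, and that $S=0$ at these points. Since the method is deterministic, it makes these same queries when applied to $\Phi$. □

**Theorem 5.3.** *There are absolute constants $c_0,C_0>0$ such that the following holds under Assumption 2.2. For every deterministic method there is a function $f$ satisfying Assumption 2.1 for which no point examined within total cost*

$$c_0\,n^2\,\Delta\,\rho^{1/2}\epsilon^{-3/2}$$

*satisfies (1.2).*

**Proof.** We have $\Psi\ge0$ and $\Psi(0)\le2$. By (3.3) and Lemmas 3.1 and 3.2, there is an absolute constant $\Gamma\ge1$ such that every module of level $K$ satisfies

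$$\|\nabla^2\Phi\|\le\Gamma,\qquad \|\nabla^3\Phi\|\le\Gamma,\qquad \Phi(0)-\inf\Phi\le\Gamma N .$$

Put $\gamma=\Gamma/\kappa$, $C_0=2^{300}\gamma^3$ and $c_0=1/(120\gamma^3)$. Let $N$ be the largest power of two with $\gamma^3N\le\mathcal N$. Then $N\ge2^{300}$ and $N/60\ge c_0\mathcal N$. Define

$$f(x)=\frac{\rho\ell^3}{\Gamma}\,\Phi(x/\ell),\qquad \ell=\gamma\sqrt{\epsilon/\rho}.\tag{5.2}$$

For every choice of the module,

$$\|\nabla^3f\|\le\rho,\qquad \|\nabla^2f\|\le\gamma\sqrt{\rho\epsilon}\le L,\qquad f(0)-\inf f\le\gamma^3N\epsilon^{3/2}\rho^{-1/2}\le\Delta .$$

Thus Assumption 2.1 holds.

Queries to $f$ correspond to queries to $\Phi$ of the same cost. Choose the module by applying Lemma 5.2 to the rescaled method. If a point $x$ examined within the stated cost satisfied (1.2), then

$$\|\nabla\Phi(x/\ell)\|\le\Gamma/\gamma^2\le\kappa,\qquad \nabla^2\Phi(x/\ell)\succeq-(\Gamma/\gamma)I=-\kappa I .$$

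But $S(x/\ell)=0$, which contradicts Theorem 4.3(ii). □

## 6. A matching algorithm and consequences

The upper bound is essentially known [19,7]. For completeness we give a short proof, using a regularized trust-region step similar to that of [8].

**Algorithm 6.1.** Finite-difference Newton method

*Step 1:* Set $x=0$, $\sigma=\frac12\sqrt{\rho\epsilon}$ and $\eta=\sigma/(2\rho)$.

*Step 2:* Compute $g$ and a symmetric $B$ with $\|g-\nabla f(x)\|\le\sigma\eta/10$ and $\|B-\nabla^2f(x)\|\le\sigma/10$.

*Step 3:* Let $s$ be a global minimizer of $g^Ts+\frac12s^T(B+\sigma I)s$ on $\|s\|\le\eta$.

*Step 4:* If $\|s\|<\eta$, return $x+s$. Otherwise replace $x$ by $x+s$ and go to Step 2.

**Theorem 6.2.** *Under Assumptions 2.1 and 2.2, the least worst-case cost at which a deterministic method can find a point satisfying (1.2) is $\Theta(n^2\mathcal N)$. With function values alone, the optimal number of evaluations is $\Theta(n^2\mathcal N)$. With an oracle that returns $f$ and $\nabla f$, it is $\Theta(n\mathcal N)$. The implied constants are absolute.*

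**Proof.** The lower bounds follow from Theorem 5.3. For the upper bounds, consider Algorithm 6.1.

If $\|s\|=\eta$, the minimum in Step 3 is nonpositive, and Taylor's theorem gives

$$f(x+s)-f(x)\le\sigma\eta^2\Big(-\frac12+\frac1{10}+\frac1{20}+\frac1{12}\Big)\le-\frac{\sigma\eta^2}{4}=-\frac{\epsilon^{3/2}}{128\sqrt\rho}.$$

So there are at most $128\mathcal N+1$ iterations.

If $\|s\|<\eta$, then $(B+\sigma I)s=-g$ and $B+\sigma I\succeq0$. Hence

$$\|\nabla f(x+s)\|\le\sigma\eta\Big(1+\frac1{10}+\frac1{10}+\frac14\Big)\le\epsilon,\qquad \nabla^2f(x+s)\succeq-\sigma\Big(1+\frac1{10}+\frac12\Big)I,$$

and (1.2) holds.

Step 2 can be carried out with the $(n+1)(n+2)/2$ values of $f$ at $x$, $x+te_i$ and $x+te_i+te_j$, where the $e_i$ are the coordinate vectors. The forward differences have errors at most $\sqrt nLt/2$ for $g$ and $n\rho t$ for $B$, so a small $t>0$ suffices. Alternatively, one can take symmetrized differences of the $n+1$ gradients at $x$ and $x+te_i$. □

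We return to the question raised by [3].

**Corollary 6.3.** *Let Assumption 2.2 hold. Consider a deterministic method each of whose iterations uses at most $G\ge1$ gradients or Hessian–vector products, and one search on an affine subspace of dimension $k\le\min\{\sqrt n,\,n/15\}$ that contains the new iterate. For some $f$ satisfying Assumption 2.1, none of the iterates produced in the first $c_0n\mathcal N/(G+4)$ iterations satisfies (1.2).*

**Proof.** An iteration costs at most $Gn+(k+1)^2\le(G+4)n$. Apply Theorem 5.3. □

The method of [3] has $G=1$ and $k\le2$. The corollary also covers every deterministic change to its update formula, its memory, its stopping rule or its search within the plane.

Table 1 places the bound among the known ones. When $L=C_0\sqrt{\rho\epsilon}$, the first and third entries are $O(\mathcal N)$ and $\tilde O(\mathcal N)$. On that class the factor $n$ disappears, up to logarithms, if one gives up either the curvature condition or determinism.

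**Table 1.** Gradient evaluations under Assumptions 2.1 and 2.2.

| Goal | Method | Evaluations |
|---|---|---|
| Gradient norm at most $\epsilon$ | Steepest descent | $O(\mathcal N L/\sqrt{\rho\epsilon})$ |
| Gradient norm at most $\epsilon$ | Deterministic [1] | $\tilde O(n^{1/3}\mathcal N+n)$ |
| (1.2), with high probability | Randomized [2,14] | $\tilde O\big(\mathcal N(L/\sqrt{\rho\epsilon})^{1/2}\big)$ |
| (1.2) | Best deterministic (Theorem 6.2) | $\Theta(n\mathcal N)$ |

The lower bound extends to other tolerances and to smoother functions. We do not claim that these extensions are tight.

**Corollary 6.4.** *Let $n\ge30$.*

(i) *Suppose that $\delta\ge\sqrt{\rho\epsilon}$, $L\ge C_0\delta$ and $\Delta\rho^2\delta^{-3}\ge C_0$. Under Assumption 2.1, the worst-case deterministic cost of finding a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\delta I$ is at least $c_0n^2\Delta\rho^2\delta^{-3}$.*

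(ii) *Let $p\ge2$ and $\mathcal N_p=\Delta\rho^{1/p}\epsilon^{-(p+1)/p}\ge C_p$. On the class of $C^\infty$ functions with $\|\nabla^{p+1}f\|\le\rho$ and initial gap at most $\Delta$, the worst-case deterministic cost of finding a point with $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq-\rho^{1/p}\epsilon^{(p-1)/p}I$ is at least $c_pn^2\mathcal N_p$.*

**Proof.** For (i), apply Theorem 5.3 with $\delta^2/\rho$ in place of $\epsilon$.

For (ii), use Lemma 3.2 to enlarge $\Gamma$ so that it also bounds $\|\nabla^{p+1}\Phi\|$. Replace (5.2) by $f(x)=\rho\ell^{p+1}\Gamma^{-1}\Phi(x/\ell)$, with $\ell=\gamma(\epsilon/\rho)^{1/p}$ and $\gamma=\Gamma/\kappa$. The two tolerances for $\Phi$ become $\Gamma\gamma^{-p}$ and $\Gamma\gamma^{1-p}$, both at most $\kappa$. The initial gap is at most $\Delta$ if $\gamma^{p+1}N\le\mathcal N_p$. The rest of the proof is unchanged. □

Within its parameter range, part (i) shows that a loss of the kind found in [9] cannot be avoided. A deterministic method limited to $O(n^{1/2}\mathcal N)$ gradients must relax the curvature tolerance in (1.2) by a factor of order at least $n^{1/6}$.

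## 7. Conclusions

We have determined, up to absolute constants, the deterministic evaluation complexity of the second-order condition (1.2), jointly in the dimension and the accuracy. The result holds for $n\ge30$ once $\mathcal N$ and $L/\sqrt{\rho\epsilon}$ exceed an absolute constant. In this range, rebuilding the whole Hessian by finite differences at every step is optimal. Secant pairs, deterministic Krylov processes and exact curvilinear searches cannot improve the order of the worst case, whereas randomization can.

The constants in the proof are very large and have not been optimized. The theorem describes orders of growth and makes no prediction about performance on standard test problems. We have not determined the smallest admissible dimension, and our argument does not cover gradient tolerances much larger than $\delta^2/\rho$, where $\delta$ is the curvature tolerance.
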